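\documentclass[10pt]{amsart}
\usepackage[left=1.2in,right=1.2in,top=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\mathbf c}
\newcommand{\vPhi}{\mathbf\Phi}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title[Phase transition of gradient enhanced $\ell_1$-minimization]{The exact phase transition of gradient enhanced $\ell_1$-minimization for polynomial chaos expansions}
\author{Claude}
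\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many samples gradient enhanced $\ell_1$-minimization needs to recover a sparse polynomial chaos expansion of fixed degree $n\ge3$ in $d\to\infty$ variables. The coefficients have random signs, and each term is present with its own prescribed probability. Exact recovery has a sharp phase transition, which we locate by an explicit variational formula. In general it differs from the transition of a Gaussian matrix of the same size. With the usual normalization, one gradient is worth at most $d$ function values to leading order. It is worth exactly $d$ if and only if the variables occur in asymptotically equal numbers of terms. We also find the optimal weighting matrix, whose threshold is set by the densest subset of the variables.
\end{abstract}
\maketitle

\section{Introduction}

In uncertainty quantification, the output $f$ of a model with random inputs $x=(x_1,\dots,x_d)$ is often represented by a polynomial chaos expansion (PCE) \cite{XK}. When model runs are expensive and many coefficients vanish, the expansion can be computed by $\ell_1$-minimization \cite{DO,RW}. An adjoint solver returns all $d$ partial derivatives for about the price of one more run. The gradient enhanced method adds them to the constraints, so that $N$ samples give $N(d+1)$ equations. One would like to know how many function values these extra equations replace.

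Peng, Hampton and Doostan \cite{PHD} showed that derivatives do not worsen the coherence or the null space of a Hermite design. Guo, Narayan and Zhou \cite{GNZ} constructed preconditioning and weighting matrices for Jacobi expansions. Their coherence bound is within a constant factor of the standard one, and they point out that it shows no gain. They compare the method numerically with the standard approach supplied with equally many data, and they suggest that their matrices are not optimal. Adcock and Sui \cite{AS} obtained a stronger error norm from the same sample bound as for function values. The theory of block measurements \cite{BBW,CA} gives sufficient conditions up to constants and logarithms.

In this paper we answer the question exactly when the dimension is large, the degree $n\ge3$ is fixed, and the sparsity is proportional to the size of the basis. There are three results.
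\begin{itemize}
\item Theorem \ref{th:main} gives the sharp recovery threshold for an arbitrary sparsity profile and arbitrary bounded weights.
\item Theorem \ref{th:rate} shows that, with the weights of \cite{GNZ}, gradients reduce the number of samples by a factor of at most $d$. It characterizes the profiles for which this factor is attained.
\item Theorem \ref{th:opt} determines the best threshold over all bounded diagonal weighting matrices, and constructs matrices that approach it.
\end{itemize}

Sharp thresholds for Gaussian matrices go back to Donoho and Tanner \cite{Don,DT}; see also \cite{ALMT}. The Gaussian threshold persists for independent entries \cite{BLM,OT} and for classes of independent rows \cite{ASH}. Universality for structured matrices is studied in \cite{DSL,GJKP}, and the recent preprint \cite{Proj} gives a criterion for basis pursuit to have the Gaussian threshold. For uniform sparsity our conclusion is of this kind. For an unbalanced profile, however, the threshold is strictly larger than the Gaussian one, so it cannot follow from such a criterion. The cause is that $\partial_jf$ sees only the terms containing $x_j$. Precise asymptotics with derivative data have also been derived for random feature regression, by the replica method \cite{FLMS}.

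Section 2 describes the setting, and Section 3 states the results. Section 4 discusses their scope, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

\section{Preliminaries}

\subsection{Polynomial chaos expansions}
Fix $n\ge3$ and a probability measure $\nu$ on $\R$ with infinite support and finite moments of all orders. The samples $z^{(1)},\dots,z^{(N)}$ are independent with law $\nu^{\otimes d}$. Fix polynomials $\varphi_0=1,\varphi_1,\dots,\varphi_n$ with $\deg\varphi_a=a$ and $\int\varphi_1\,d\nu=0$. This covers an orthogonal family sampled from its own measure, classical or not. It also covers Legendre and other symmetric Jacobi families with Chebyshev sampling. We consider
\[
f=\sum_{k\in\Lambda}c_k\psi_k,\qquad \psi_k(x)=\prod_{j=1}^d\varphi_{k_j}(x_j),\qquad
\Lambda=\{k\in\mathbb N_0^d:k_1+\dots+k_d\le n\}.
\]
Let $\cK\subset\Lambda$ consist of the indices with $n$ entries equal to one. We identify them with the $n$-subsets of $\{1,\dots,d\}$. They make up almost all of $\Lambda$, since
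\[
M=|\Lambda|=\binom{d+n}{n},\qquad m=|\cK|=\binom dn,\qquad M-m=O(d^{n-1}).
\]
For $\tau\in\R^d$ and $k\in\cK$ we write $\tau(k)=\sum_{j\in k}\tau_j$. Sums over $k$ run over $\cK$ unless stated otherwise.

\subsection{The compressed sensing approach}
Let $[\vPhi]_{ik}=\psi_k(z^{(i)})$. Given positive weights $w_k$, the standard approach solves
\begin{equation}\label{eq:std}
\min_{\vc'\in\R^M}\ \sum_{k\in\Lambda}w_k|c'_k|\quad\text{subject to}\quad\vPhi\vc'=\vPhi\vc .
\end{equation}
A method \emph{recovers} $\vc$ if $\vc$ is its unique minimizer.

We assume that the signs $\xi_k=\sign c_k$, $k\in\cK$, are independent of each other and of the samples, with
\[
\Prob(\xi_k=1)=\Prob(\xi_k=-1)=\eps_k/2 .
\]
The array $\eps=(\eps_k)$ is the \emph{sparsity profile}. The magnitudes of the nonzero coefficients are arbitrary, and so are all coefficients outside $\cK$. The profile and the weights are deterministic and may depend on $d$ in any way, subject to
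\[
0\le\eps_k\le1-1/K,\qquad 1/K\le w_k\le K
\]
for a fixed $K$. With $Z$ a standard normal variable, put
\begin{align*}
\cE_k(t)&=\eps_k(t+w_k^2)+(1-\eps_k)\,\E(\sqrt t\,|Z|-w_k)_+^2,\\
\Psi(\eps)&=\inf_{\lambda>0}\big\{\eps(1+\lambda^2)+(1-\eps)\,\E(|Z|-\lambda)_+^2\big\}.
\end{align*}
The function $\Psi$ is the Donoho--Tanner curve. To leading order, the number of rows that a Gaussian matrix needs is \cite{ALMT}
\[
N_0=\inf_{t>0}\frac1t\sum_k\cE_k(t).
\]
If the weights are constant on $\cK$, then $N_0=m\Psi(\bar\eps)$, where $\bar\eps$ is the mean of the profile.

\section{The phase transition of the gradient enhanced approach}

Let $\tilde\vPhi\in\R^{N(d+1)\times M}$ contain the values and first partial derivatives of the basis at the samples. The gradient enhanced approach solves
\begin{equation}\label{eq:grad}
\min_{\vc'\in\R^M}\ \sum_{k\in\Lambda}w_k|c'_k|\quad\text{subject to}\quad\tilde\vPhi\vc'=\tilde\vPhi\vc .
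\end{equation}
This is equivalent to $\ell_1$-minimization with the matrix $\mathbf W\tilde\vPhi\mathbf P$ of \cite{GNZ}, where $w_k=1/\mathbf P_{kk}$. The invertible preconditioner $\mathbf W$ has no effect on equality constraints. For fixed $n$, the weights of \cite{GNZ,PHD} are bounded above and below and are constant on $\cK$.

\subsection{Uniform sparsity}
We begin with the benchmark problem of \cite{GNZ}.

\begin{corollary}\label{cor}
Let $\vc$ have a uniformly random support of size $\lfloor\eps M\rfloor$, where $0<\eps<1$, and independent uniform signs. Let the weights be constant on $\cK$. As $d\to\infty$, the probability that \eqref{eq:grad} recovers $\vc$ tends to one if $\lim N(d+1)/M>\Psi(\eps)$, and to zero if $\lim N(d+1)/M<\Psi(\eps)$. The same holds for \eqref{eq:std} with $N$ in place of $N(d+1)$.
\end{corollary}

In this case each partial derivative is as useful as a function value at a new point.

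\subsection{General sparsity profiles}
Call a pair $(\tau,\pi)$ \emph{admissible} if $\tau\in(0,\infty)^d$, $\pi_{jk}\ge0$ and $\sum_{j\in k}\pi_{jk}=1$ for each $k\in\cK$. Define
\begin{equation}\label{eq:Nstar}
N_*=\inf_{(\tau,\pi)}\ \max_{1\le j\le d}\ \frac1{\tau_j}\sum_{k\ni j}\pi_{jk}^2\,\cE_k\big(\tau(k)\big).
\end{equation}
We call the maximum the \emph{value} of the pair. Informally, a dual certificate is a sum of $d$ contributions, one from each partial derivative. The $j$th has variance $\tau_j$ on the terms containing $x_j$. It also provides the share $\pi_{jk}$ of the correction that moves entry $k$ into the subdifferential of the norm.

\begin{theorem}\label{th:main}
Fix $\theta>0$ and let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $N\ge N_*+\theta d^{n-1}$, then \eqref{eq:grad} recovers $\vc$ with probability tending to one.
\item[(ii)] If $N\le N_*-\theta d^{n-1}$, then with probability tending to one $\vc$ is not a minimizer of \eqref{eq:grad}.
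\end{enumerate}
Both statements hold for \eqref{eq:std} with $N_0$ in place of $N_*$ and $d^n$ in place of $d^{n-1}$.
\end{theorem}
\begin{proof}See Appendix \ref{sec:main}.\end{proof}

\subsection{The value of a gradient}
By Theorem \ref{th:main}, one gradient sample replaces $N_0/N_*$ function values. Let $\bar\eps_j$ be the mean of $\eps_k$ over $k\ni j$. Call the profile \emph{balanced} if $d^{-1}\sum_j|\bar\eps_j-\bar\eps|\to0$.

\begin{theorem}\label{th:rate}
Let the weights be constant on $\cK$, and let $\bar\eps$ tend to a limit in $(0,1)$. Then $N_0\le dN_*$. Moreover, $N_0/(dN_*)\to1$ if and only if the profile is balanced.
\end{theorem}
\begin{proof}See Appendix \ref{sec:rate}.\end{proof}

\subsection{The optimal weighting matrix}
For a given profile we can minimize $N_*$ over $\mathbf P$. Put
\[
N_{\rm opt}=\max_{\emptyset\ne J\subset\{1,\dots,d\}}\ \frac1{|J|}\sum_{k\subset J}\Psi(\eps_k).
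\]

\begin{theorem}\label{th:opt}
For all weights, $N_*\ge N_{\rm opt}$. For each $\theta>0$ there are weights, bounded above and below in terms of $\theta$ and $n$ only, for which $N_*\le N_{\rm opt}+\theta d^{n-1}$.
\end{theorem}
\begin{proof}See Appendix \ref{sec:opt}.\end{proof}

Thus the only obstruction left by optimal weights is a count. The $N|J|$ derivatives in the variables of $J$ must supply $\Psi(\eps_k)$ equations for each term $k\subset J$. The weights have the form $w_k=\lambda_k\sqrt{\tau(k)}$, where $\lambda_k$ nearly attains $\Psi(\eps_k)$ and $\log\tau$ solves a convex problem in $d$ unknowns. Weighting by prior probabilities is familiar for Gaussian matrices \cite{KXAH}. The factor $\sqrt{\tau(k)}$ is specific to derivative data. A related density parameter governs, up to logarithms, the approximation of a matrix with known sparsity pattern from matrix-vector products \cite{MR}.

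\section{Further discussions}

The condition $n\ge3$ cannot be dropped. For $n=2$, the product of two affine functions that vanish at the samples lies in the null space. With $N\sim0.6d$, the rank of $\tilde\vPhi$ is therefore at most $(0.84+o(1))M$. Recovery then fails for $\eps_k\equiv0.9$, although \eqref{eq:Nstar} is at most $d/2$.

Recovery above the threshold is stable in the following sense. For each $p>0$, with probability at least $1-p-o(1)$, the objective has directional derivative at least $c_p\|h\|_1$ along every null vector $h$. This is shown in the proof of Theorem \ref{th:main}. By the triangle inequality, a perturbation $\mathbf e$ of $\vc$ then causes an $\ell_1$ error of at most $C_p\|\mathbf e\|_1$.

Theorem \ref{th:main} locates the transition to within $o(d^{n-1})$. It therefore does not give the leading constant for sparsity $o(M)$. We do not treat fixed $d$ with $n\to\infty$, partial gradients, or asymmetric Jacobi bases with Chebyshev sampling.

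\section{Examples}

We evaluate the thresholds to leading order. Fix $\eps\in(0,1)$ and an integer $r\ge2$, and recall that $\Psi(t)\sim2t\log(1/t)$ as $t\to0$.

\subsection{Constant profile}
For $\eps_k\equiv\eps$ and constant weights, $N_*=N_{\rm opt}=m\Psi(\eps)/d$. The weighting matrix of \cite{GNZ} is optimal here.

\subsection{Few active variables}
Let $\eps_k=\eps$ if $k$ lies in a given set of $d/r$ variables, and $\eps_k=0$ otherwise. Then $N_{\rm opt}\sim r^{1-n}\Psi(\eps)m/d$. For constant weights this gives
\[
\limsup_{d\to\infty}\frac{N_0}{dN_*}\le\frac{r^{n-1}\Psi(\eps r^{-n})}{\Psi(\eps)}=O\Big(\frac{\log r}{r}\Big).
\]
A Gaussian model of the design thus underestimates the number of samples by a factor that is unbounded in $r$.

\subsection{Separate groups of variables}
Split the variables into $r$ equal groups. Let $\eps_k=\eps$ if $k$ lies in one group, and $\eps_k=0$ otherwise. This profile is balanced, so the weights of \cite{GNZ} give $N_*\sim\Psi(\eps r^{1-n})m/d$. Again $N_{\rm opt}\sim r^{1-n}\Psi(\eps)m/d$. Weights adapted to the profile save a factor of order $\log r$.

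\section{Conclusion}

In high dimension, gradient enhanced $\ell_1$-minimization has a sharp threshold given by a load balancing problem over the variables. The saving over function values is the full factor $d$ exactly for balanced profiles. With optimal weights, the number of samples is decided by the densest subset of the variables.

\appendix
\section{Proofs}

We first compute the resolvent of the gradient design. We use it to construct an approximate solution of a regularized problem. This solution gives an approximate dual certificate above $N_*$ and a descent direction below $N_*$. A bound on null vectors then turns the approximate certificate into exact recovery.

After an affine change of variables, $\nu$ has mean zero and variance one. Then $\psi_k$ is a fixed multiple of $x^k=\prod_{j\in k}x_j$ for $k\in\cK$. Taking $\pi_{jk}=1/n$ and equal, large $\tau_j$ shows that $N_*\le m/d$. Adding samples shrinks the feasible set, so we may assume $N\asymp d^{n-1}$, after halving $\theta$ if necessary.

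Constants $c,C>0$ may depend on all fixed parameters, but not on $d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$. In matrix formulas, vectors of parameters stand for diagonal matrices. A sequence of random $m\times m$ matrices $Q$ is \emph{flat} if
\[
\|Q\|\le C\qquad\text{and}\qquad\E\sum_{k,l}Q_{kl}^4=o(m).
\]
Flatness is preserved by sums and by bounded diagonal factors. It follows from $\|Q\|\le C$ and $\E\|Q\|_F^2=o(m)$.

We use the Efron--Stein, Burkholder, symmetrization and contraction inequalities, and two further standard facts.

\smallskip
(F1) A vector-valued polynomial $g$ of bounded degree satisfies $\|g\|_{L^p}\le C_p\|g\|_{L^2}$ under $\nu^{\otimes d}$, for $p<\infty$. This follows from Burkholder's inequality by induction on the degree.

(F2) Let $X,Y$ be Lipschitz functions of a standard Gaussian vector $\gamma$, and let $\gamma^\rho$ be a $\rho$-correlated copy of $\gamma$. Then, for $p\ge2$,
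\[
\Cov(X,Y)=\int_0^1\E\ip{\nabla X(\gamma^\rho),\nabla Y(\gamma)}\,d\rho,\qquad \E|X-\E X|^p\le C_p\E|\nabla X|^p .
\]
If $X$ is $C^2$, $\E X=0$ and $|\nabla X|\le L$, then
\[
|\E e^{iX}-e^{-\Var X/2}|\le L\,(\E\|\nabla^2X\|^2)^{1/2}.
\]
This is a form of the second order Poincar\'e inequality \cite{Cha}. Indeed, the covariance formula gives $\E Xe^{itX}=it\,\E Te^{itX}$ with $T=\int_0^1\ip{\E[\nabla X(\gamma^\rho)|\gamma],\nabla X}d\rho$. Here $\E T=\Var X$ and $\Var T\le4L^2\E\|\nabla^2X\|^2$. Integration in $t$ gives the bound.

\subsection{The resolvent of the gradient design}
Let $\omega(x)$ be the vector of monomials $x^l$ over the $(n-1)$-subsets $l$, so that $\E\,\omega\omega^T=I$. Let $\Theta_je_k=e_{k\setminus j}$ if $j\in k$, and $\Theta_je_k=0$ otherwise. Let $A_i$ be the $d\times m$ matrix with rows $N^{-1/2}\omega(z^{(i)})^T\Theta_j$, and stack the $A_i$ into $A$. Up to scaling, $A$ consists of the derivative rows of $\tilde\vPhi$ restricted to $\cK$. For fixed $\beta>0$ put $G=A^TA/\beta$.

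Suppose that deterministic vectors $\chi,L\in\R^\cK$ and $\mu\in\R^d$, with entries in $[c,C]$, satisfy
\begin{equation}\label{eq:dyson}
\frac1{\mu_j}=\beta+\frac1N\sum_{k\ni j}\chi_k,\qquad\frac1{\chi_k}=L_k+\mu(k).
\end{equation}
For $b\in\R^\cK$ define $(\cT b)_k=y(k)$, where $y\in\R^d$ solves
\begin{equation}\label{eq:T}
y_j=\frac{\mu_j^2}N\sum_{k\ni j}\chi_k^2\,\big(b_k+y(k)\big).
\end{equation}
We have $\chi_k\mu(k)\le1$ and $N^{-1}\mu_j\sum_{k\ni j}\chi_k=1-\beta\mu_j$. Hence the right side of \eqref{eq:T} is a monotone contraction in the norm $\max_j|y_j|/\mu_j$. So $\cT$ is linear, order preserving and bounded on $\ell_\infty$.

\begin{lemma}\label{lem:res}
Let $R=(L+G)^{-1}$ and $U=\chi^{-1}R-I$.
\begin{enumerate}
\item[(a)] $U$ is flat.
\item[(b)] $UbU^T-\cT b$ is flat for every deterministic $b$ with bounded entries.
\item[(c)] If $Nd\le(1-c)m$, there is $c'>0$ such that the expected number of eigenvalues of $A^TA$ in $(0,c')$ is $o(m)$.
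\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the leave-one-out method \cite{BZ} on blocks of $d$ rows. Define
\[
\Gamma(X)=\E A_1XA_1^T=\big(N^{-1}\tr\Theta_jX\Theta_l^T\big)_{j,l},\qquad
\Gamma^*(Y)=N\,\E A_1^TYA_1=\sum_{j,l}Y_{jl}\Theta_j^T\Theta_l .
\]
Then \eqref{eq:dyson} reads $\mu^{-1}=\beta+\Gamma(\chi)$ and $\chi^{-1}=L+\Gamma^*(\mu)$.

\emph{Quadratic forms.} Let $\omega_j$ be the part of $\omega$ that contains $x_j$, so $\E|\omega_j|^2\le d^{n-2}$. Setting $x_j=0$ changes $\omega^TY\omega$ by $\omega_j^TY\omega+(\omega-\omega_j)^TY\omega_j$. By Cauchy--Schwarz and (F1), its second moment is at most $Cd^{n-2}$ times the sum of squares of the rows and columns of $Y$ whose index contains $j$. Efron--Stein gives $\Var(\omega^TY\omega)\le Cd^{n-2}\|Y\|_F^2$. Summing over $Y=\Theta_jX\Theta_l^T$, we obtain for deterministic $X$
\begin{equation}\label{eq:quad}
\E\|A_1XA_1^T-\Gamma(X)\|_F^2\le Cd^{n-2}N^{-2}\|X\|_F^2\le C\|X\|^2 .
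\end{equation}
In particular $\E\|A_1\|^4\le C$.

\emph{An approximate equation.} Let $R_1$ be the resolvent without the first sample, and put
\[
X=\E R_1,\qquad Y_1=(\beta+A_1R_1A_1^T)^{-1},\qquad Y=(\beta+\Gamma(X))^{-1}.
\]
Deleting a sample changes a resolvent by a positive semidefinite matrix of trace at most $Cd$. The image of this change under $\Gamma$ has trace, and hence Frobenius norm, at most $Cd/N$. By Efron--Stein, $\E\|\Gamma(R_1)-\Gamma(X)\|_F^2\le Cd^2/N\le C$, since $n\ge3$. With \eqref{eq:quad} this gives $\E\|Y_1-Y\|_F^2\le C$.

The Woodbury identity gives $I=L\,\E R+N\,\E A_1^TY_1A_1R_1$. Replacing $\E R$ by $X$ and $Y_1$ by $Y$ costs $O(d+N\sqrt d)=o(m)$ in nuclear norm. Hence $\tilde X=(L+\Gamma^*(Y))^{-1}$ satisfies $\|X-\tilde X\|_*=o(m)$. Its eigenvalues lie in $[c,C]$.

\emph{Stability.} Put $Q=\tilde X^{-1/2}(\tilde X-\chi)\chi^{-1/2}$ and $Q'=Y^{-1/2}(\mu-Y)\mu^{-1/2}$. Then
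\begin{align*}
\mathcal I:=\|Q\|_F^2&=\ip{\tilde X-\chi,\chi^{-1}-\tilde X^{-1}}=\ip{\tilde X-\chi,\Gamma^*(\mu-Y)},\\
N\|Q'\|_F^2&=N\ip{\mu-Y,\Gamma(X-\chi)}=\mathcal I+o(m).
\end{align*}
Stack the $\Theta_j$ into $\Theta$, and let $V=(Y^{1/2}\otimes I)\Theta\tilde X^{1/2}$ and $V_0=(\mu^{1/2}\otimes I)\Theta\chi^{1/2}$. Then $\mathcal I=\ip{VQ,(Q'\otimes I)V_0}$. Also
\begin{gather*}
V^TV=I-\tilde X^{1/2}L\tilde X^{1/2}\preceq(1-c)I,\\
\|(Q'\otimes I)V_0\|_F^2=N\tr\big(Q'\mu^{1/2}\Gamma(\chi)\mu^{1/2}Q'^T\big)\le N\|Q'\|_F^2 .
\end{gather*}
So $\mathcal I^2\le(1-c)\mathcal I(\mathcal I+o(m))$, and $\mathcal I=o(m)$. It follows that $\|\E R-\chi\|_F^2=o(m)$.

\emph{Fluctuations.} We have $|(R_1-R)_{kl}|\le C|A_1R_1e_k|\,|A_1R_1e_l|$. Since $\E|A_1h|^2=n|h|^2/N$ for fixed $h$, this has $L^4$ norm $O(1/N)$ by (F1). Burkholder's inequality gives $\E(R_{kl}-\E R_{kl})^4\le CN^{-2}$. The sum over $k,l$ is $O(d^2)=o(m)$. Thus $R-\chi$ is flat.

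(b) Let $y$ solve \eqref{eq:T}, and put $\dot\chi_k=\chi_k^2(b_k+y(k))$. For small $s>0$ let $\chi^s=\chi-s\dot\chi$, and define $\mu^s,L^s$ by \eqref{eq:dyson}. Then $\mu^s=\mu+sy+O(s^2)$ and $L^s=L+sb+O(s^2)$ in $\ell_\infty$. With $R^s=(L^s+G)^{-1}$ we get, in operator norm,
\[
RbR-\dot\chi=s^{-1}\big[(R-\chi)-(R^s-\chi^s)\big]+O(s).
\]
The bracket is flat by (a), and $s$ is arbitrary. So $RbR-\dot\chi$ is flat. Up to flat matrices, $UbU^T$ therefore equals $\chi^{-2}\dot\chi-b=\cT b$.

(c) Take $\beta=1$, $L=tI$ and constant $\chi,\mu$. With $\delta=Nd/m$, equation \eqref{eq:dyson} becomes $1/\chi=t+n/(1+n\chi/\delta)$. This is the Marchenko--Pastur equation. By (a) for all $t>0$, the expected spectral distribution of $A^TA/n$ approaches the Marchenko--Pastur law with ratio $1/\delta$. That law has mass $1-\delta$ at zero and no other mass below $(\delta^{-1/2}-1)^2$. Since $\dim\ker A\ge(1-\delta)m$, the claim follows.
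\end{proof}

\subsection{An iteration with Gaussian coordinates}
The next iteration is of the type used in vector approximate message passing \cite{OW,RSF,DSL}. Solving a fixed point equation by such an iteration follows Bolthausen \cite{Bol}, and its use for dual certificates follows \cite{BLM}. We need coordinate-dependent variances under flatness alone, so we give a proof.

Let $\gamma\sim N(0,I_m)$ be independent of the samples and of $Z$. Let $g_k:\R^2\to\R$ be odd $C^2$ functions with first and second derivatives bounded by $C$. Let $v_k\in[0,C]$. Write $\E_k$ for the mean of a function evaluated at $(\sqrt{v_k}Z,\gamma_k)$. Assume that
\begin{equation}\label{eq:hyp}
\E_k\partial_1g_k=0,\qquad \cT\big[(\E_kg_k^2)_k\big]=v,\qquad \cT\big[(r_k\E_k(\partial_1g_k)^2)_k\big]\le(1-c)\,r
\end{equation}
for some $r$ with entries in $[c,C]$. Define
\[
F_k^0=(\E_kg_k^2)^{1/2}\gamma_k,\qquad u^t=UF^{t-1},\qquad F_k^t=g_k(u_k^t,\gamma_k).
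\]
For fixed $t$, these are odd functions of $\gamma$ with bounded Lipschitz constants. Given the samples, they are therefore centered, with covariance at most $CI$.

\begin{lemma}\label{lem:se}
We have $\limsup_d m^{-1}\E|u^{t+1}-u^t|^2\le C(1-c)^t$, with constants independent of $t$. For fixed $t\ge1$ and uniformly Lipschitz odd functions $H_k$,
\[
\frac1m\sum_k\big(H_k(u_k^t,\gamma_k)^2-\E_kH_k^2\big)\to0\quad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
We first define a Gaussian model. For each $k$, let $(\bar u_k^t)_{t\ge1}$ be centered Gaussian and independent of $\gamma_k$. Put $\bar F^0=F^0$ and $\bar F_k^t=g_k(\bar u_k^t,\gamma_k)$. The covariances are given recursively by
\[
\E\bar u_k^s\bar u_k^t=v_k^{s,t}:=(\cT b^{s-1,t-1})_k,\qquad b_k^{s,t}=\E\bar F_k^s\bar F_k^t .
\]
They are positive semidefinite because $\cT$ preserves order, and $v^{t,t}=v$.

We pass to subsequences and condition on the samples. We may then assume that $U$ is deterministic and that $U$ and all $Ub^{s,t}U^T-\cT b^{s,t}$ are flat. The unconditional statements follow by bounded convergence.

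Let $D_s$ and $E_s$ be the diagonal matrices with entries $\partial_1g_k(u_k^s,\gamma_k)$ and $\partial_2g_k(u_k^s,\gamma_k)$, and let $E_0=\nabla F^0$. For a deterministic matrix $Q$, define the \emph{words} of $QF^t$ by
\[
W_t=Q,\qquad W_s=QD_tUD_{t-1}\cdots D_{s+1}U\quad(0\le s<t).
\]
Write $W_{t,s}$, $s<t$, for the words of $u^t=UF^{t-1}$. Let $J_{s,p}$ be the $2\times m$ Jacobian of $(u_p^s,\gamma_p)$. The chain rule gives
\begin{equation}\label{eq:chain}
\nabla(QF^t)=\sum_{s=0}^tW_sE_s,\qquad
\nabla^2(QF^t)_k=\sum_{s=1}^t\sum_p(W_s)_{kp}\,J_{s,p}^T\,\nabla^2g_p\,J_{s,p}.
\end{equation}
Since $\sum_pJ_{s,p}^TJ_{s,p}\preceq CI$, this Hessian has norm at most $C\sum_s\max_p|(W_s)_{kp}|$.

We prove three statements by induction on $t$:
\begin{enumerate}
\item[$(a_t)$] the words of $u^t$ are flat;
\item[$(b_t)$] $\E u^t(u^s)^T-v^{s,t}$ is flat for $1\le s\le t$;
\item[$(c_t)$] $\|\E F^t(F^s)^T-b^{s,t}\|_F^2=o(m)$ for $0\le s\le t$.
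\end{enumerate}
Statements $(c_0)$ and $(a_1)$ hold, and $(c_{t-1})$ implies $(b_t)$. Assume $(a_s)$ and $(b_s)$ for $s\le t$. We must prove $(a_{t+1})$ and $(c_t)$.

\emph{Step 1: Gaussian coordinates.} Consider finitely many vectors whose words are flat. Outside a set of $o(m)$ indices $k$, each of their words $W$ satisfies $\E\max_pW_{kp}^2\to0$ uniformly. We may also require row $k$ of the matrices in $(b_s)$, $s\le t$, to tend to zero in $\ell_\infty$. Call these indices good.

Let $k,l$ be good. By \eqref{eq:chain} and (F2), the coordinates $k,l$ of these vectors and of $\gamma$ are asymptotically jointly Gaussian, with bounded moments of all orders. Their covariances with $\gamma_k,\gamma_l$ are entries of expected Jacobians, so they tend to zero. In particular, $(u_k^1,\dots,u_k^t,\gamma_k)$ asymptotically follows the model, independently for two distinct good indices. By compactness, this holds uniformly for means of Lipschitz functions and of products of two such functions. Hence $\|\E D_s\|_F^2=o(m)$ for $s\le t$, by \eqref{eq:hyp}.

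\emph{Step 2: for any flat deterministic $Q$, the words of $QF^t$ are flat.} Consider $W_s=QD_tW_{t,s}$ with $s<t$. Let $\nabla D_i$ be the Jacobian of the diagonal of $D_i$; it has bounded norm. The covariance formula, applied entrywise, gives
\[
\E D_tW_{t,s}=\E D_t\,\E W_{t,s}+\sum_{s<i<t}\int_0^1\E\big[(X_i\circ W_{t,i})W_{i,s}\big]d\rho,
\]
where $X_i=\nabla D_t(\gamma^\rho)\nabla D_i(\gamma)^T$ has bounded norm. By Cauchy--Schwarz and $(a_t)$,
\[
\E\|X_i\circ W_{t,i}\|_F^2\le\Big(Cm\,\E\sum_{k,p}(W_{t,i})_{kp}^4\Big)^{1/2}=o(m).
\]
Thus $\|\E W_s\|_F^2=o(m)$. Next, $\nabla(W_s)_{kl}=\sum_{s<i\le t}\sum_p(W_i)_{kp}(W_{i,s})_{pl}\nabla(D_i)_{pp}$, so
\[
|\nabla(W_s)_{kl}|^2\le C\sum_{s<i\le t}\big[(W_i\circ W_i)(W_{i,s}\circ W_{i,s})\big]_{kl}.
\]
Using (F2) and $\|W_i\circ W_i\|\le\|W_i\|^2$, we get
\[
\E\sum_{k,l}(W_s-\E W_s)_{kl}^4\le C\sum_{s<i\le t}\E\|W_{i,s}\circ W_{i,s}\|_F^2=o(m).
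\]
This proves the claim. The case $Q=U$ is $(a_{t+1})$.

\emph{Step 3: proof of $(c_t)$.} Let $Q=\E F^t(F^s)^T-b^{s,t}$. It has bounded norm, and its entries at good pairs tend to zero by Step 1. So $Q$ is flat, and
\[
\|Q\|_F^2=\sum_k\E\big[F_k^t\,(QF^s)_k\big]+o(m).
\]
By Step 2 at time $s$, the words of $QF^s$ are flat. For all but $o(m)$ indices, the pair $((QF^s)_k,u_k^t)$ is therefore asymptotically Gaussian and independent of $\gamma_k$. By Gaussian integration by parts, the $k$th summand is $\Cov((QF^s)_k,u_k^t)\,\E_k\partial_1g_k+o(1)=o(1)$. This completes the induction.

The assertion on $H_k$ holds in the mean by Step 1. It holds in $L^1$ because the norm of the vector $(H_k(u_k^t,\gamma_k))_k$ is a Lipschitz function of $\gamma$.

Finally, put $\delta^t=2(v-v^{t,t+1})$, so that $\E|u^{t+1}-u^t|^2=\sum_k\delta_k^t+o(m)$. If $X,X'$ are centered and jointly Gaussian with equal variances, then
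\[
\E(g(X)-g(X'))^2\le\E g'(X)^2\;\E(X-X')^2 .
\]
This follows from the Hermite expansion and the inequality $1-\rho^a\le a(1-\rho)$ for $|\rho|\le1$. Hence $\delta^{t+1}\le\cT[(\delta_k^t\,\E_k(\partial_1g_k)^2)_k]$. Now \eqref{eq:hyp} gives $\delta^t\le C(1-c)^tr$.
\end{proof}

\subsection{The regularized problem}
Let $B_k=\{w_k\xi_k\}$ if $\xi_k\ne0$, and $B_k=[-w_k,w_k]$ otherwise. Let $\Pi_k$ be the projection onto $B_k$, and let $B=\prod_kB_k$. The directional derivative of the objective along $h\in\R^\cK$ is
\[
s_\xi(h)=\max_{q\in B}\ip{q,h}=\sum_{\xi_k\ne0}w_k\xi_kh_k+\sum_{\xi_k=0}w_k|h_k|.
\]
We have
\[
\cE_k(t)=\E\big(\sqrt tZ-\Pi_k(\sqrt tZ)\big)^2,\qquad\cE_k'(t)=\eps_k+(1-\eps_k)\Prob(\sqrt t|Z|>w_k).
\]
So $\cE_k$ is convex, and $\cE_k(t)-t\cE_k'(t)\le\cE_k(0)\le K^2$. With $\sigma_k=1+\mu(k)$ and $a_k=\cE_k'(\tau(k))$, consider the system
\begin{equation}\label{eq:fp}
\frac1{\mu_j}=\beta+\frac1N\sum_{k\ni j}\frac{a_k}{\sigma_k},\qquad
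\tau_j=\frac{\mu_j^2}N\sum_{k\ni j}\frac{\cE_k(\tau(k))}{\sigma_k^2}.
\end{equation}
It has a solution with $\mu_j\in[c,1/\beta]$ and $\tau_j\in[0,C]$. To see this, write $\tau_j=t_j\mu_j$ with $t_j\in[0,T]$. Define $\mu'$ by the first equation, and put
\[
t_j'=\frac{\mu_j'}N\sum_{k\ni j}\frac{\cE_k(\tau(k))}{\sigma_k^2}\le(1-\beta\mu_j')T+C .
\]
For large $T$, this continuous map preserves $[c,1/\beta]^d\times[0,T]^d$, and Brouwer's theorem applies. Fix a solution and set
\[
\Delta=\frac1m\sum_k\frac{\cE_k(\tau(k))}{\sigma_k^2}.
\]
The next lemma constructs an approximate stationary point of $\frac12|h|^2+\frac12\ip{h,Gh}+s_\xi(h)$.

\begin{lemma}\label{lem:real}
Assume $\min_k\eps_k\ge c$, and fix $\beta,\alpha>0$. For large $d$ there are random vectors $h,h^\circ\in\R^\cK$ and $q\in B$ with $s_\xi(h^\circ)=\ip{q,h^\circ}$ and
\[
\E\Big(|h-h^\circ|^2+|Gh+h+q|^2+\big||h^\circ|^2-m\Delta\big|\Big)\le\alpha m .
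\]
Given the samples, $h$ and $Gh$ are centered with covariance at most $CI$.
\end{lemma}

\begin{proof}
Take $\chi_k=a_k/\sigma_k$, $L_k=1/\chi_k-\mu(k)\ge1$ and $v_k=\tau(k)$. Then \eqref{eq:dyson} holds. Realize $\xi_k$ as $\sign(\gamma_k)1\{|\gamma_k|>\bar\gamma_k\}$, and put
\[
g_k^\circ(u,\gamma_k)=(u-\Pi_ku)/a_k-u .
\]
Direct computation and Gaussian integration by parts give
\[
\E_k\partial_1g_k^\circ=0,\qquad\E_k(g_k^\circ)^2=\cE_k(v_k)/a_k^2-v_k\ge\eps_kw_k^2,\qquad\E_k(\partial_1g_k^\circ)^2=1/a_k-1 .
\]
For $b_k=\E_k(g_k^\circ)^2$, the vector $y=\tau$ solves \eqref{eq:T}. For $b_k=\mu(k)(1/a_k-1)$, the right side of \eqref{eq:T} at $y=\mu$ is at most $(1-\beta\mu_j)\mu_j$. By monotonicity, so is the solution. Thus $g_k^\circ$ satisfies \eqref{eq:hyp} with $r_k=\mu(k)$.

We now smooth $g_k^\circ$. Let $p_k$ be the convolution of $(u,\gamma_k)\mapsto\Pi_ku$ with an even mollifier of radius $\zeta$. Put
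\[
g_k=\kappa_k\Big(\frac{u-p_k}{1-\E_k\partial_1p_k}-u\Big),
\]
where $\kappa_k>0$ is chosen so that $\E_kg_k^2=\E_k(g_k^\circ)^2$. The events $||\gamma_k|-\bar\gamma_k|\le\zeta$ and $|\sqrt{v_k}|Z|-w_k|\le\zeta$ have probability $O(\zeta)$. As $\zeta\to0$, we therefore have $\kappa_k\to1$ and $\E_k(\partial_1g_k)^2-\E_k(\partial_1g_k^\circ)^2\to0$, uniformly in $k$ and $d$. Also
\[
|g_k-g_k^\circ|\le o_\zeta(1)(1+|u|)+C\,1\{||\gamma_k|-\bar\gamma_k|\le\zeta\}.
\]
So $g_k$ satisfies \eqref{eq:hyp} for small $\zeta$. Run the iteration, and put
\[
u=u^t,\qquad h=RF^t,\qquad q_k=\Pi_ku_k,\qquad h_k^\circ=(u_k-q_k)/\sigma_k .
\]
Then $h^\circ$ lies in the normal cone of $B$ at $q$. Choose $\zeta$ small and then $t$ large. By Lemma \ref{lem:se}, the following hold up to errors whose mean square is an arbitrarily small multiple of $m$:
\begin{align*}
h&=\chi(u^{t+1}+F^t)\approx\chi(u+g^\circ(u,\gamma))=h^\circ,\\
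Gh&=F^t-Lh\approx(\chi^{-1}-L)h^\circ-u=-h^\circ-q .
\end{align*}
The estimate for $|h^\circ|^2$ follows from the same lemma with $H_k=(u-p_k)/\sigma_k$. Finally, $h$ and $Gh$ are images of $F^t$ under matrices of bounded norm.
\end{proof}

\subsection{Comparison with $N_*$}
Write $N_*(\eps)$ to show the dependence on the profile. It is increasing in each $\eps_k$. Let $\eps+\eta$ denote the profile $\min(\eps_k+\eta,1)$. The next lemma holds for all profiles in $[0,1]^\cK$.

\begin{lemma}\label{lem:scalar}
Fix $\theta>0$.
\begin{enumerate}
\item[(a)] For each $C_0$, the following holds for all sufficiently small $\eta$, depending only on $\theta,n,K,C_0$. Let $N'\le C_0d^{n-1}$, $\tau_j\ge0$, $\pi_{jk}\ge0$ and $\pi_{0k}:=1-\sum_{j\in k}\pi_{jk}\ge0$. If
\[
\sum_{k\ni j}\pi_{jk}^2\cE_k(\tau(k))\le N'\tau_j\quad(1\le j\le d),\qquad\sum_k\pi_{0k}^2\cE_k(\tau(k))\le\eta m,
\]
then $N_*(\eps+\eta)\le N'+\theta d^{n-1}$.
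\item[(b)] If $N\le N_*-\theta d^{n-1}$, then $\Delta\ge\Delta_0(\theta,n,K)>0$ for all $\beta$.
\item[(c)] If $N\ge N_*+\theta d^{n-1}$, then $\Delta\to0$ as $\beta\to0$, uniformly in $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha$ be small, and let $\cE_k^+$ correspond to $\eps+\eta$. We claim that there is $t_0>0$ such that, for small $\eta$,
\begin{equation}\label{eq:pert}
\cE_k^+(t+nt_0)\le(1+\alpha)\cE_k(t)+\alpha t_0\qquad(t\ge0).
\end{equation}
Choose $t_1$ so that $\cE_k'\le K^2\cE_k(0)+\alpha/(2n)$ on $[0,2t_1]$. For $t\ge t_1$ we have $\cE_k'\le1$ and $\cE_k(t)\ge c$. Hence $\cE_k(t+nt_0)\le(1+\alpha/2)\cE_k(t)+\alpha t_0/2$ for small $t_0$. Raising $\eps_k$ adds at most $\eta(t+nt_0+K^2)\le C\eta(1+\cE_k(t))$. This proves \eqref{eq:pert}.

Put $\tau_j'=\tau_j+t_0$. Call $k$ bad if $\pi_{0k}>\alpha$. The sum of $\cE_k(\tau(k))$ over bad $k$ is at most $\eta m/\alpha^2$. Call $j$ heavy if this sum over the bad $k\ni j$ exceeds $\alpha t_0d^{n-1}$. There are at most $\eta d/(\alpha^3t_0)$ heavy variables.

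We define new shares as follows. If $k$ is not bad, rescale its shares to sum to one. If $k$ is bad and contains a variable that is not heavy, give that variable the whole share. Otherwise give it to a $j\in k$ with largest $\tau_j'$; then $\cE_k^+(\tau'(k))\le(n+K^2/t_0)\tau_j'$. By \eqref{eq:pert}, the new pair has value at most
\[
\frac{1+\alpha}{(1-\alpha)^2}N'+3\alpha d^{n-1}+\Big(n+\frac{K^2}{t_0}\Big)\Big(\frac{\eta d}{\alpha^3t_0}\Big)^{n-1}.
\]
Choose $\alpha$ small and then $\eta$ small.

(b) Take $\pi_{jk}=\mu_j/\sigma_k$, so that $\pi_{0k}=1/\sigma_k$. By \eqref{eq:fp}, the two sums in (a) equal $N\tau_j$ and $m\Delta$. If $\Delta$ were small, (a) would give $N_*\le N+\theta d^{n-1}/2$, a contradiction.

(c) Fix a large $T$ and a small $\alpha$. One of the intervals $(T\alpha^{-i},T\alpha^{-i-1}]$, $0\le i\le1/\alpha$, contains at most $\alpha d$ of the $\mu_j$. Call it $(T',T'/\alpha]$, and let $J=\{j:\mu_j\le T'\}$. For small $\beta$ we have $\beta T'\le\alpha$. Then for $j\in J$,
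\[
\sum_{k\ni j}\frac{a_k\mu_j}{\sigma_k}=N(1-\beta\mu_j)\ge(1-\alpha)N .
\]
At most $\alpha d^{n-1}$ of these $k$ contain a variable from the chosen interval, and each contributes at most one. Any other $k\not\subset J$ contributes at most $\alpha$. Put $N'=N-\theta d^{n-1}/2>N_*$. For small $\alpha$ we obtain
\[
\sum_{k\ni j,\,k\subset J}\frac{a_k}{\sigma_k}\ge\frac{N'}{\mu_j}\qquad(j\in J).
\]
Take an admissible pair $(\tau^\circ,\pi)$ of value at most $N'$. Let $b_k=\cE_k(\tau(k))-a_k\tau(k)\le K^2$. Cauchy--Schwarz gives $\sum_{j\in k}\pi_{jk}^2/\mu_j\ge1/\sigma_k$. Together with convexity, this yields
\[
N'\sum_{j\in J}\frac{\tau_j^\circ}{\mu_j}\ge\sum_{k\subset J}\frac{\cE_k(\tau^\circ(k))}{\sigma_k}
\ge\sum_{k\subset J}\frac{a_k\tau^\circ(k)+b_k}{\sigma_k}
\ge N'\sum_{j\in J}\frac{\tau_j^\circ}{\mu_j}+\sum_{k\subset J}\frac{b_k}{\sigma_k}.
\]
Since $\sigma_k\ge T$ for $k\not\subset J$, it follows that $\sum_kb_k/\sigma_k\le K^2m/T$. But \eqref{eq:fp} gives
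\[
\sum_kb_k/\sigma_k=m\Delta+\beta N\sum_j\tau_j .
\]
Hence $\Delta\le K^2/T$.
\end{proof}

\subsection{Null vectors are spread out}

\begin{lemma}\label{lem:spread}
For each $p>0$ there is $c_p>0$ such that, for large $d$ and with probability at least $1-p$, all $h\in\ker\tilde\vPhi$ satisfy
\[
\|h_\cK\|_1\ge c_p\sqrt m\,|h_\cK|,\qquad\|h_\cK\|_1\ge c_p\sqrt d\,\|h_{\Lambda\setminus\cK}\|_1 .
\]
\end{lemma}

\begin{proof}
We may work in the $\nu$-orthonormal tensor basis. Indeed, the change of basis and its inverse are bounded on $\ell_1$, act by a scalar on $\cK$, and preserve the span of the other basis functions. Identify polynomials with their coefficient vectors, so that $|g|$ is the $L^2$ norm. Put $\|g\|_N=N^{-1}\sum_i|g(z^{(i)})|$.

We first treat polynomials of degree at most $n-1$, in the spirit of the small-ball method \cite{Men}. Let $Y$ be $N^{-1/2}$ times the sum over the samples of the vectors of basis values, with independent random signs. It has $O(N)$ coordinates with bounded fourth moments. Splitting the coordinates at height $\alpha^{-1/2}$ gives
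\[
\E\sup\{\ip{g,Y}:|g|\le1,\ \|g\|_1\le\alpha\sqrt N\}\le C\sqrt{\alpha N}.
\]
By symmetrization and contraction, the supremum of $\big|\|g\|_N-\|g\|_{L^1}\big|$ over this set has mean at most $C\sqrt\alpha$. Without the $\ell_1$ constraint, its mean is at most $C$. Also $\|g\|_{L^1}\ge c|g|$, by (F1) and H\"older's inequality. For small $\alpha=\alpha(p)$, we therefore have with probability at least $1-p/2$
\begin{equation}\label{eq:emp}
\|g\|_N\le C|g|\ \text{ for all }g,\qquad\|g\|_N\ge c|g|\ \text{ if }\|g\|_1\le\alpha\sqrt N|g| .
\end{equation}

Let $h\in\ker\tilde\vPhi$, and let $h^{(j)}$ collect its terms that contain $x_j$. Equivalence of norms for univariate polynomials gives $|\partial_jh|\asymp|h^{(j)}|$ and $\|\partial_jh\|_1\le C\|h^{(j)}\|_1$. Since $\|\partial_jh\|_N=0$, \eqref{eq:emp} gives $|h^{(j)}|\le CN^{-1/2}\|h^{(j)}\|_1$.

Let $J$ consist of the $\lfloor\alpha'd\rfloor$ variables with largest $\|h^{(j)}\|_1$. Choose $\alpha'$ so that there are at most $\alpha^2N$ monomials of degree at most $n-1$ in these variables. Write $h=h_0+h'+h''$. Here $h_0$ is the constant term, and $h'$ collects the other terms that involve only variables in $J$. Since $\sum_j\|h^{(j)}\|_1\le n\|h\|_1$,
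\[
|h''|^2\le\sum_{j\notin J}|h^{(j)}|^2\le\frac{C\|h\|_1^2}{Nd}.
\]
The lower bound in \eqref{eq:emp} applies to $\partial_jh'$. Hence
\[
c|\partial_jh'|\le\|\partial_jh'\|_N=\|\partial_jh''\|_N\le C|\partial_jh''| .
\]
Summing squares over $j$ gives $|h'|\le C|h''|$. Thus $|h-h_0|\le C\|h\|_1/\sqrt m$.

The sample mean of the vector of nonconstant basis functions has mean square norm at most $M/N\le Cd$. Since $h$ vanishes at the samples, $|h_0|\le C\sqrt d\,|h-h_0|$ with probability at least $1-p/2$. Therefore
\[
\|h_{\Lambda\setminus\cK}\|_1\le Cd^{(n-1)/2}|h-h_0|\le Cd^{-1/2}\|h\|_1 .
\]
Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}
In both parts let $\eps'=\eps+\eta$, where $0<\eta\le1/K$. Draw signs $\xi'$ with profile $\eps'$. Obtain $\xi$ by erasing each nonzero $\xi_k'$ independently with probability $\eta/\eps_k'\ge\eta$. Let $S\subset S'\subset\cK$ be the two supports. We apply Lemmas \ref{lem:real} and \ref{lem:scalar}(b,c) to $\eps'$.

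\smallskip
\emph{Part (i).} By Lemma \ref{lem:scalar}(a), we can fix $\eta$ so that $N\ge N_*(\eps')+\theta d^{n-1}/2$. Put
\[
\cN=\{y_\cK:y\in\ker\tilde\vPhi\},\qquad\Omega=\max\{-s_{\xi'}(y):y\in\cN,\ |y|\le1\}.
\]
The space $A\cN$ has dimension at most $M-m$. So the projection of $\cN$ onto the row space of $A$ has dimension $o(m)$. Let $P$ be the orthogonal projector onto this projection. For $h,q$ as in Lemma \ref{lem:real}, the vector $Gh$ lies in the row space, and $s_{\xi'}(y)\ge\ip{q,y}$. Hence
\[
\Omega\le|Gh+h+q|+|h|+|PGh| .
\]
The covariance bound gives $\E|PGh|^2=o(m)$. Since $\alpha$ and $\beta$ are arbitrary, Lemma \ref{lem:scalar}(c) shows that
\begin{equation}\label{eq:Omega}
\E\,\Omega=o(\sqrt m).
\end{equation}

We next show that null vectors have mass outside $S$. Write $\|y\|_{w,I}=\sum_{k\in I}w_k|y_k|$. For a small $\kappa>0$, let
\[
\mathcal Y=\{y\in\cN:|y|=1,\ \|y\|_{w,\cK\setminus S'}\le\kappa\sqrt m\}.
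\]
This set is symmetric and depends only on the samples and on $S'$. Suprema over it are read as zero if it is empty. For $y\in\mathcal Y$,
\[
\sum_{k\in S'}w_k\xi_k'y_k=-s_{\xi'}(-y)+\|y\|_{w,\cK\setminus S'}\le\Omega+\kappa\sqrt m .
\]
Given $S'$, the nonzero $\xi_k'$ are independent uniform signs. So this inequality bounds the Rademacher average of $\mathcal Y$. Symmetrization and contraction, applied to the erasures, give
\[
\E\sup_{y\in\mathcal Y}\Big|\|y\|_{w,S'\setminus S}-\sum_{k\in S'}\frac\eta{\eps_k'}w_k|y_k|\Big|\le4\,(\E\Omega+\kappa\sqrt m).
\]
On the event of Lemma \ref{lem:spread}, the last sum over $k$ is at least $\eta(c_p/K-\kappa)\sqrt m$. Choose $\kappa$ small in terms of $p,c_p,\eta,K$. By Markov's inequality, with probability at least $1-2p-o(1)$, all $y\in\mathcal Y$ satisfy
\begin{equation}\label{eq:off}
\|y\|_{w,\cK\setminus S}\ge\kappa\sqrt m .
\end{equation}
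The other unit vectors of $\cN$ satisfy \eqref{eq:off} by the definition of $\mathcal Y$.

Now condition on $\xi$ and the samples, and write $\E'$ for the conditional mean. For $k\notin S$, the variable $\xi_k'$ is symmetric and is nonzero with probability at least $\eta$. For unit $y\in\cN$ this gives
\[
s_\xi(y)\ge\E's_{\xi'}(y)+\eta\|y\|_{w,\cK\setminus S}\ge-\E'\Omega+\eta\kappa\sqrt m .
\]
By \eqref{eq:Omega}, with probability at least $1-2p-o(1)$ we have $s_\xi(y)\ge\frac12\eta\kappa\|y\|_1$ on $\cN$. The directional derivative of the objective along $y\in\ker\tilde\vPhi$ is at least $s_\xi(y_\cK)-K\|y_{\Lambda\setminus\cK}\|_1$. By Lemma \ref{lem:spread}, this is at least $\frac14\eta\kappa\|y\|_1$ for large $d$. So $\vc$ is the unique minimizer. Since $p$ is arbitrary, (i) follows.

\smallskip
\emph{Part (ii).} We have $N_*(\eps')\ge N_*(\eps)$. So Lemma \ref{lem:scalar}(b) gives $\Delta\ge\Delta_0$ for all $\beta$ and $\eta$. Fix $p,\kappa\in(0,1)$, and take $\alpha=p\kappa^2$ in Lemma \ref{lem:real}. With probability at least $1-p$, each of the three errors there is at most $\kappa^2m$. Then
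\[
|h|^2+\ip{h,Gh}+\ip{q,h}\le\kappa\sqrt m\,|h| .
\]
We have $|q|\le K\sqrt m$, and $s_{\xi'}$ is $K\sqrt m$-Lipschitz. It follows that
\[
|h|^2\le C_1m,\qquad|Ah|^2\le C_1\beta m,\qquad s_{\xi'}(h)\le(-\Delta_0+C_1\kappa)m,
\]
where $C_1$ depends only on $K$.

Let $y$ be the projection of $h$ onto $\ker A$. Since $N_*\le m/d$, Lemma \ref{lem:res}(c) applies. By the covariance bound, the component of $h$ along the eigenvalues in $(0,c')$ has mean square $o(m)$. So $|h-y|^2\le C_1\beta m/c'+o(m)$, outside an event of probability $o(1)$. Also $|S'\setminus S|\le2\eta m$ with probability tending to one. Therefore
\[
s_\xi(y)\le s_{\xi'}(y)+2K|S'\setminus S|^{1/2}|y|\le\big(-\Delta_0+C_2(\kappa+\sqrt\beta+\sqrt\eta)+o(1)\big)m,
\]
where $C_2$ does not depend on $\kappa,\beta,\eta$. This is negative when these three numbers are small.

The polynomial with coefficients $y$ is homogeneous, and its gradient vanishes at the samples. By Euler's identity, so do its values. Thus $y\in\ker\tilde\vPhi$ is a strict descent direction. Since $p$ is arbitrary, (ii) follows.

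\smallskip
\emph{The standard approach.} Replace the $d$ blocks $\{k:k\ni j\}$ by the single block $\cK$. Then $\tau(k)=\tau$ and $\mu(k)=\mu$ are scalars, \eqref{eq:Nstar} becomes $N_0\le m$, and $N\asymp d^n$. Take $\omega=(x^k)_{k\in\cK}$ and $\Theta=I$. The argument changes in four places.

In Lemma \ref{lem:res}, the variance bound becomes $Cd^{n-1}\|Y\|_F^2$. Hence $\E|Y_1-Y|^2=O(1/d)$, and the nuclear norm error is $O(N/\sqrt d)=o(m)$. The fourth moments of the fluctuations sum to $O(1)$, and $\delta=N/m$. In Lemma \ref{lem:scalar}, the block size $d^{n-1}$ becomes $d^n$ and the number of blocks becomes one. So no block is heavy in (a), and the interval chosen in (c) does not contain $\mu$. Lemma \ref{lem:spread} follows directly from \eqref{eq:emp}, which now holds for degree $n$. Finally, $\ker A\subset\ker\vPhi$ holds by definition. \qed

\subsection{Proofs of Theorem \ref{th:rate} and Corollary \ref{cor}}\label{sec:rate}
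By scaling, $w_k=1$ on $\cK$. Write $\Psi=\Psi(\bar\eps)$, and let $t_*\in(0,\infty)$ attain $N_0$. The function $\cE_k$ is a convex combination of $t+1$ and the strictly convex function $\E(\sqrt t|Z|-1)_+^2$. The tangent to the latter at $t_*$ has slope less than one and negative intercept. So it meets the line $t+1$ at some $t=-\kappa<0$. The tangents to all $\cE_k$ at $t_*$ pass through this intersection, and their mean is $\Psi t$. Hence
\[
\cE_k(t)\ge a_k(t+\kappa)-\kappa\Psi,\qquad a_k=\cE_k'(t_*),\qquad\sum_ka_k=m\Psi .
\]
Let $(\tau,\pi)$ be admissible with value $N'$, and put $\mu_j=\tau_j+\kappa/n$. Then
\begin{equation}\label{eq:chainrate}
\begin{split}
N'\sum_j\frac{\tau_j}{\mu_j}&\ge\sum_k\cE_k(\tau(k))\sum_{j\in k}\frac{\pi_{jk}^2}{\mu_j}
\ge\sum_k\frac{\cE_k(\tau(k))}{\mu(k)}\\
&\ge m\Psi-\kappa\Psi\sum_k\frac1{\mu(k)}\ge\frac{m\Psi}d\sum_j\frac{\tau_j}{\mu_j}.
\end{split}
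\end{equation}
The last step uses $1/\mu(k)\le n^{-2}\sum_{j\in k}1/\mu_j$. This proves $dN_*\ge N_0$.

For $\tau_j=t_*/n$ and $\pi_{jk}=1/n$, the $j$th term in \eqref{eq:Nstar} equals
\begin{equation}\label{eq:load}
\frac md\big(\Psi+c_*(\bar\eps_j-\bar\eps)\big),\qquad c_*=\frac{t_*+1-\E(\sqrt{t_*}|Z|-1)_+^2}{t_*}>0 .
\end{equation}
Suppose that the profile is balanced. Then $\bar\eps_j\le\bar\eps+o(1)$ except for $o(d)$ variables. Set the shares of these variables to zero. Lemma \ref{lem:scalar}(a) gives $dN_*\le N_0+o(m)$.

Conversely, suppose that there are admissible pairs with $dN'\le N_0+o(m)$. Then each inequality in \eqref{eq:chainrate} is tight up to $o(m)$. The third forces $\tau(k)=t_*+o(1)$ for all but $o(m)$ indices, by strict convexity and $1-\eps_k\ge1/K$. It follows that $\tau_j=t_*/n+o(1)$ for all but $o(d)$ variables. Otherwise a positive fraction of the $k$ would consist of variables deviating in the same direction. The slack in the second inequality is
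\[
\sum_k\cE_k(\tau(k))\sum_{j\in k}\frac1{\mu_j}\Big(\pi_{jk}-\frac{\mu_j}{\mu(k)}\Big)^2 .
\]
So $\pi_{jk}=1/n+o(1)$ for all but $o(m)$ pairs. Hence, for all but $o(d)$ variables $j$, the value $N'$ is at least \eqref{eq:load} minus $o(m/d)$. For these variables $\bar\eps_j\le\bar\eps+o(1)$. The $\bar\eps_j$ are bounded and have mean $\bar\eps$, so the profile is balanced.

For the corollary, note that erasing nonzero entries of a sign pattern can only increase the directional derivatives. With probability tending to one, a uniform support can be coupled on $\cK$ between independent-entry supports of densities $\eps-\eta$ and $\eps+\eta$. Now apply Theorems \ref{th:main} and \ref{th:rate} and the continuity of $\Psi$. \qed

\subsection{Proof of Theorem \ref{th:opt}}\label{sec:opt}
For all weights, $\cE_k(t)\ge t\Psi(\eps_k)$. If $(\tau,\pi)$ has value $N'$, then Cauchy--Schwarz gives
\[
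N'|J|\ge\sum_{k\subset J}\cE_k(\tau(k))\sum_{j\in k}\frac{\pi_{jk}^2}{\tau_j}\ge\sum_{k\subset J}\frac{\cE_k(\tau(k))}{\tau(k)}\ge\sum_{k\subset J}\Psi(\eps_k).
\]
So $N_*\ge N_{\rm opt}$.

The converse is a smooth version of the duality between orientations and dense subgraphs \cite{Hak}. Let $0<\alpha<\min(\theta/4,1)$, and put $T=\lceil1/\alpha\rceil\log(1/\alpha)$ and $N_1=N_{\rm opt}+\theta d^{n-1}/2$. Let $y$ minimize the convex function
\[
\sum_k\Psi(\eps_k)\log\sum_{j\in k}e^{y_j}-N_1\sum_jy_j\qquad\text{over }[-T,0]^d .
\]
Put $\tau_j=e^{y_j}$, $\pi_{jk}=\tau_j/\tau(k)$ and $\ell_j=\sum_{k\ni j}\pi_{jk}\Psi(\eps_k)$. By optimality, $\ell_j\ge N_1$ if $y_j<0$, and $\ell_j\le N_1$ if $y_j>-T$.

Suppose that some $y_j=-T$. Divide $(-T,0]$ into half-open intervals of length $\log(1/\alpha)$, and choose one that contains at most $\alpha d$ coordinates of $y$. Let $J\ne\emptyset$ index the coordinates at or below its left endpoint. For $j\in J$, the terms with $k\not\subset J$ contribute at most $2\alpha d^{n-1}$ to $\ell_j$, as in Lemma \ref{lem:scalar}(c). Averaging over $J$ gives $N_1\le N_{\rm opt}+2\alpha d^{n-1}$, a contradiction. So $\ell_j\le N_1$ for all $j$.

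Choose $\lambda_k$ to attain $\Psi(\eps_k)$ within $\theta/2$. This is possible in a compact subset of $(0,\infty)$ that depends only on $\theta$. Put $w_k=\lambda_k\sqrt{\tau(k)}$ on $\cK$ and $w_k=1$ elsewhere. Then $\cE_k(\tau(k))\le(\Psi(\eps_k)+\theta/2)\,\tau(k)$. The pair $(\tau,\pi)$ therefore has value at most $\max_j\ell_j+\theta d^{n-1}/2\le N_{\rm opt}+\theta d^{n-1}$. \qed

\end{document}
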